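# The Learning Curve of Active Community Detection at and below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best accuracy obtainable from a small fraction $\delta$ of adaptively queried labels in the bounded-degree two-community Stochastic Block Model (SBM), at every signal-to-noise ratio up to and including the detection threshold. The converse covers all strategies, whatever their running time. The super-linear error reduction seen in simulations turns out to be a power law. It appears exactly when the mean differential degree exceeds one, and its exponent drops from $1/2$ to $1/4$ at the threshold. One optimally chosen label is worth on the order of $\log(1/\delta)/\beta^{\log^*(1/\delta)}$ random labels, for an explicit $\beta>1$. The Maximal Expected Model Change (MEMC) rule, run on a local Bayesian model, attains the optimal order. When the mean differential degree is below one, it also attains the optimal constant.

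## 1 Introduction

In a sparse SBM with two communities, the graph alone reveals the communities better than chance only if the signal-to-noise ratio (SNR) exceeds one [3, 9, 11, 12]. At or below this threshold a learner needs some true labels. The basic questions of active community detection are how much these labels buy and how to choose them.

Kushnir and Mirabelli [8] proposed to query the node whose label is expected to change the current model the most. Below the threshold they observed an initial super-linear error reduction and a consistent advantage over random queries. They attributed both to *cascades*, in which one answer corrects many nodes, and estimated the size of a cascade by a geometric series. This leaves open the true shape of the curve, the size of the advantage, and whether another strategy can do better.

For random labels, Kanade, Mossel and Schramm [7] proved that the gain over chance vanishes with the revealed fraction $\delta$, with a bound of order $\sqrt\delta$ when SNR $<1$. Belief propagation is known to make optimal use of random side information [13, 16]. These results assume that the labelled set is chosen independently of the data. For chosen labels, Moore et al. [10] give information-based heuristics, Gadde et al. [5] study exact recovery at logarithmic degree, and Cui et al. [2] study atypical labelled sets by methods of statistical physics. The recent work [1] queries neighborhoods rather than labels. We know of no earlier matching bounds on the small-budget curve at bounded degree, even for random labels.

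In this paper we prove such bounds. Let $d$ be the mean degree and $\lambda$ the correlation of labels across an edge, so that SNR $=d\lambda^2$. Put
$$L=\log(1/\delta),\qquad \ell=\log^*(1/\delta),\qquad \gamma=\frac{\log(1/\lambda)}{\log d},$$
where $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. The gain over chance has the following order.

| Regime | Random labels | Best strategy, and MEMC |
|---|---|---|
| $d\lambda<1$ | $\delta$ | $\delta L\lambda^{\ell}$ |
| $d\lambda=1$ | $\delta L$ | $\delta L^2\lambda^{\ell}$ |
| $d\lambda^2<1<d\lambda$ | $\delta^{\gamma}$ | $(\delta L)^{\gamma}\lambda^{\ell}$ |
| $d\lambda^2=1$ | $\delta^{1/4}$ | $(\delta L)^{1/4}\lambda^{\ell/2}$ |

Thus active learning wins by an unbounded factor, but it never improves the exponent.

The main new tools are two inequalities for adaptive queries on a tree (Lemma 3(b,c)). They extend the classical second-moment bound for a fixed set of observed nodes [4]. We take the device of revealing all labels outside a ball from [11]. Non-reconstruction on critical trees was studied in [6, 15], and the exponent $1/\gamma$ occurs for the Ising model on a Cayley tree in a uniform field [14].

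Our version of MEMC replaces the semidefinite model of [8] by an exact local posterior. The converse applies to both versions. We do not treat SNR $>1$ or more than two communities, and the matching bounds require the budgets specified in Section 2.

## 2 SBM and the Likelihood Function

**Definition 1.** Fix $a>b>0$. Each of $n$ nodes receives an independent uniform label $X_v\in\{\pm1\}$. Pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. We call the graph $G$ and set
$$d=\frac{a+b}2,\qquad \lambda=\frac{a-b}{a+b}.$$

Throughout, SNR $=d\lambda^2\le1$. The number $d\lambda=(a-b)/2$ is the mean *differential degree*, the expected excess of agreeing over disagreeing neighbors. By Bayes' rule,
$$\mathbb P[X\mid G]\propto\prod_{uv\in G}(1+\lambda X_uX_v)\prod_{uv\notin G}e^{-\kappa X_uX_v},\qquad \kappa=O(1/n).\tag{1}$$

**Definition 2.** A *strategy* sees $G$, $a$, $b$ and a private random seed. It queries labels one at a time, each choice depending on the earlier answers, and outputs $\hat X\in\{\pm1\}^n$. Its *gain* is $\frac1n\sum_v\mathbb E[\hat X_vX_v]$, so its error rate is $(1-\text{gain})/2$. We write $\mathrm{Opt}(\delta)$ for the largest gain with at most $\delta n$ queries.

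Constants, including those in $\lesssim$ and $\asymp$, depend only on $a,b$. For sufficiently small constants $\delta_0,\varepsilon_0>0$, we always assume
$$n^{-\varepsilon_0}\le\delta\le\delta_0\ \text{ if SNR}<1,\qquad 1/\log n\le\delta\le\delta_0\ \text{ if SNR}=1.$$
The symbol $o(1)$ refers to $\delta\to0$, uniformly in such $n$. In particular, one may let $n\to\infty$ first.

**Definition 3.** The *broadcast law* on a tree gives one node a uniform label and flips the label independently across each edge with probability $(1-\lambda)/2$. The *Poisson tree* is the Galton–Watson tree with Poisson$(d)$ offspring and root $o$, labelled by the broadcast law.

Let $B_r(v)$ be the subgraph induced by the ball of radius $r$ around $v$, and let $Z_r(v)$ count the nodes at distance exactly $r$. We omit $v$ when it is the root. We write $|u|$ for the depth of $u$ and $T_x$ for the subtree rooted at $x$.

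We use three standard facts about the Poisson tree.

- For each $p\ge1$, $\mathbb E|B_r|^p\le C_p^{r+1}$. If $d>1$, then $\mathbb EZ_r^2\lesssim d^{2r}$.
- (*Palm formula.*) The expectation of a sum over the nodes $u$ of depth $j$ is $d^j$ times the expectation of the summand on a path of length $j$ from $o$ to $u$, with an independent Poisson tree rooted at each of its $j+1$ nodes.
- (*Mass transport.*) Since that description is symmetric, $o$ and $u$ may be exchanged in the summand.

**Lemma 1.** *Let $R=\lfloor c_0\log n\rfloor$ with $c_0$ small. Call $v$ good if $B_{2R}(v)$ is a tree with at most $n^{1/10}$ nodes.*

*(a) The labelled $2R$-balls around two fixed nodes can be coupled with those of two independent Poisson trees so that, with probability $1-O(n^{-1/4})$, they agree and both nodes are good.*

*(b) Let $v$ be good, let $I=B_{R-1}(v)$, and suppose $|\sum_{y\notin I}X_y|\le2n^{3/5}$. Given $G$ and the labels outside $I$, the law of $X_I$ is within total variation $O(n^{-3/10})$ of the broadcast law on $B_R(v)$ conditioned on the labels at depth $R$.*

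This is a quantitative form of lemmas in [11]. All proofs are in the Appendix.

## 3 Semi-Supervised

The baseline strategy Random reveals each label independently with probability $\delta$. Let $\mathrm{Rand}(\delta)$ be the gain of the best estimate based on these labels and $G$. Define
$$F(x)=\begin{cases}x& d\lambda<1,\\ x\log(1/x)& d\lambda=1,\\ x^\gamma& d\lambda^2<1<d\lambda,\\ x^{1/4}& d\lambda^2=1.\end{cases}$$

**Theorem 1.** $\mathrm{Rand}(\delta)\asymp F(\delta)$.

For $d\lambda^2<1\le d\lambda$, the net number of nodes corrected per label is therefore of order $\sum_{r\le\log_d(1/\delta)}(d\lambda)^r$. This is a geometric series, as anticipated in [8]. Its ratio is the mean differential degree, and it ends at the typical distance to the nearest other label.

## 4 Active Learning

### 4.1 Model Change

Consider a finite tree with the broadcast law, conditioned on the labels of some *known* nodes. Let $m_x$ be the mean of $X_x$. Let $\rho(x,u)$ be the correlation of $X_x$ and $X_u$, taken to be zero if either node is known.

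**Lemma 2.** *Let $r=\mathrm{dist}(x,u)$. Then $\rho(x,u)^2\le\lambda^{2r}$. A query at $u$ changes $m_x$ by a centered amount with variance $(1-m_x^2)\rho(x,u)^2$ and absolute value at most $2\lambda^r$. The mean absolute change is at most $\lambda^r$, with equality if no node is known.*

*Further, let $xy$ be an edge with $u$ on the side of $x$. Let $\alpha$ be the conditional mean of $X_x$ computed in that side alone, with the edge deleted. Then*
$$\rho(y,u)^2\le\lambda^2\big(1-(1-\lambda^2)\alpha^2\big)\rho(x,u)^2.\tag{2}$$

### 4.2 The algorithm

Set $h=2\ell$. If $B_h(u)$ is a tree, our model at $u$ is the broadcast law on that ball, conditioned on the labels already queried in it. Let $m_v$ and $m'_v$ be its means before and after a hypothetical query at $u$. Define
$$\mathrm{EMC}(u)=\sum_{v\in B_h(u)}\mathbb E|m'_v-m_v|,$$
with the answer drawn from the model. Up to a factor of two, this is the total variation criterion of [8]. Belief propagation computes it exactly. If the ball is not a tree, set $\mathrm{EMC}(u)=0$.

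> **MEMC**$(G,\delta)$
>
> 1. Give each node an independent uniform mark $U_u\in[0,1]$.
> 2. Repeat $\lfloor\delta n\rfloor$ times: query the unqueried node with the largest EMC, breaking ties by the largest mark, and update the scores.

Let $\mathrm{MEMC}(\delta)$ be the gain of the best estimate after these queries. The lower bounds below are attained by explicit local estimates. Let $\chi(u)$ be the initial score of $u$. By Lemma 2, $\mathrm{EMC}(u)\le\chi(u)$ at all times, and when the ball is a tree,
$$\chi(u)=\sum_{r\le h}\lambda^rZ_r(u).$$

## 5 Sample Complexity Analysis

Define the exchange rate
$$w=w(\delta)=\frac{\log(1/\delta)}{\max(d,1/\lambda)^{\log^*(1/\delta)}},$$
which tends to infinity as $\delta\to0$.

**Theorem 2.** (Sample Complexity) *For all $a>b>0$ with SNR $\le1$,*
$$\mathrm{Opt}(\delta)\asymp\mathrm{MEMC}(\delta)\asymp F(\delta w).$$
*If $d\lambda<1$, then moreover $\mathrm{MEMC}(\delta)=(1-o(1))\,\mathrm{Opt}(\delta)$.*

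For example, as $n\to\infty$, a small fixed gain $\varepsilon$ requires $\Theta(n\varepsilon^{1/\gamma}/w(\varepsilon))$ queries when $d\lambda^2<1<d\lambda$. At the threshold it requires $\Theta(n\varepsilon^4/w(\varepsilon))$. No strategy detects the communities with $o(n)$ queries.

**Proof sketch:** Lemmas 3 and 4 bound the gain of any strategy by the sizes of the spheres around its queries. Lemmas 5 and 6 determine how large these can be for a $\delta$ fraction of the nodes. Lemma 7 shows that almost all nodes of high score are far apart, which forces MEMC to query them. Lemma 8 turns their labels into an estimate.

### 5.1 Limits of adaptive querying

**Lemma 3.** *Run any adaptive strategy on a finite rooted tree with the broadcast law, starting from any set of known labels. Let $p_u$ be the probability that $u$ is queried, and let $M$ be the total change in the conditional mean of the root. Then*

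*(a) $\mathbb EM^2\le\sum_up_u\lambda^{2|u|}$;*

*(b) $\mathbb E|M|\le\theta+\sum_up_u\min(\lambda^{|u|},\lambda^{2|u|}/\theta)$ for all $\theta>0$;*

*(c) $\mathbb EM^2\le C\sum_u\big(\lambda^2(1-c\theta)\big)^{|u|}(p_u+\theta^2)$ for all $0<\theta\le\theta_0$.*

*The constants $c,C,\theta_0>0$ depend only on $\lambda$.*

At SNR $=1$ the sums in (a) and (b) diverge with the depth. Part (c) supplies the missing decay. It holds because information that crosses an edge weakens that edge, by (2), whatever the strategy does.

For a strategy on $G$, put
$$N_r=\frac1n\,\mathbb E\,\#\{(v,u):v\text{ good},\ u\text{ queried},\ \mathrm{dist}(u,v)=r\}.$$

**Lemma 4.** (Cascades) *For any strategy, regardless of its budget:*

*(a) If $d\lambda<1$, the gain is at most $\sum_{r\le R}\lambda^rN_r+o(\delta)$.*

*(b) If $d\lambda\ge1$, $\delta\le\mu\le\sqrt\delta$, and $N_r\lesssim\mu d^r+n^{-3/20}$ for all $r\le R$, then the gain is $\lesssim F(\mu)$.*

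For a random variable $Y\ge0$, define
$$\mathcal T(Y)=\inf_{x\ge0}\{\delta x+\mathbb E(Y-x)_+\}.$$
This bounds $\mathbb E[Y;A]$ whenever $\mathbb P(A)\le\delta$. Let $D=d$ if $d>1$, and otherwise fix $D\in(1,1/\lambda)$.

**Lemma 5.** *On the Poisson tree, $\mathcal T(Z_r)\lesssim\delta LD^{r-\ell}$ for all $r\ge0$. For each fixed $K>1$, also $\mathcal T(Z_r)\le C_K\delta LK^{r-\ell}$ for $r\le\ell$.*

### 5.2 The queries of MEMC

On the Poisson tree, write $\chi=\chi(o)$. Define $t>0$ by $\log\mathbb Ee^{t\chi}=\sqrt L$, and put $q=L/t$.

**Lemma 6.** *We have $q\gtrsim Ld^{-\ell}\sum_{r=\ell}^h(d\lambda)^r$ and $\mathcal T(\chi)\le(1+o(1))\delta q$. For each fixed $\varepsilon\in(0,1)$ and all small $\delta$, $\mathbb P(\chi\ge(1-\varepsilon)q)\ge\delta$.*

**Definition 4.** Order the pairs $(\chi(u),U_u)$ lexicographically. Choose the threshold that the root of the Poisson tree exceeds with probability $\delta(1-1/L)$. A node of $G$ or of the tree is *top* if it exceeds this threshold. A top node is a *hub* if no other top node lies within distance $2h$. A top node is *crowded* if another top node lies within distance $6h$.

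By Lemma 6, every top node has score at least $(1-o(1))q$. Whether $u$ is a hub is determined by the marked ball $B_{3h}(u)$.

**Lemma 7.** *(a) On the Poisson tree, $\mathbb E[|B_{7h}|^2;\ o\text{ crowded}]\le\delta^{1+c}$ for some $c>0$.*

*(b) With probability $1-O(n^{-1/5})$, MEMC queries every hub of $G$.*

*(c) If $d\lambda\ge1$, then $d^{-3h}\,\mathbb E[Z_{3h};\ o\text{ a hub}]\asymp\delta w$.*

**Lemma 8.** *Let $d\lambda\ge1$. On the Poisson tree, the labels of the hubs allow an estimate of $X_o$ with gain $\gtrsim F(\delta w)$. The labels revealed by Random allow gain $\gtrsim F(\delta)$. Both estimates use only the ball $B_{2R}$.*

### 5.3 The radius of the criterion

The radius $h=2\ell$ grows very slowly, but its order cannot be reduced.

**Theorem 3.** *Let $r\le\ell$. Suppose each node is queried, independently given $G$, with a probability that is a fixed function of its rooted $r$-ball. If the expected number of queries is at most $\delta n$, the gain is $\lesssim F(2^{r-\ell}\delta w)$.*

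In particular, selecting nodes by degree, or by any statistic of the graph of bounded radius, loses an unbounded factor against MEMC.

## Appendix A: Proofs

### A.1 Lemma 1

(a) Choose $c_0$ so that $\mathbb E|B_{2R}|^3\le n^{1/20}$ on the Poisson tree. That ball then exceeds $n^{1/10}$ nodes with probability at most $n^{-1/4}$.

By Hoeffding's inequality we may assume $|\sum_vX_v|\le n^{3/5}$. Explore the two balls in $G$ breadth first. While at most $2n^{1/10}$ nodes have been found, the numbers of new agreeing and disagreeing neighbors of a node are independent binomials, each with $n/2+O(n^{3/5})$ trials. They are within total variation $O(n^{-2/5})$ of Poisson variables with means $a/2$ and $b/2$. The total coupling error is $O(n^{-3/10})$. An additional edge among the discovered nodes has probability $O(n^{-4/5})$.

(b) The non-edge factors in (1) that involve $I$ have total exponent at most $\kappa(2n^{7/10}+O(n^{1/5}))=O(n^{-3/10})$ in absolute value, uniformly in $X_I$. The edge factors give the conditioned broadcast law. ∎

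### A.2 Lemma 2

For an edge $xy$, with $\alpha$ as in the statement,
$$\mathbb E[X_x\mid X_y]=\frac{\alpha+\lambda X_y}{1+\lambda\alpha X_y}.$$
As a function of $X_y\in\{\pm1\}$ this is affine, with slope
$$0\le\frac{\lambda(1-\alpha^2)}{1-\lambda^2\alpha^2}\le\lambda\big(1-(1-\lambda^2)\alpha^2\big).$$
If the path from $x$ to $u$ contains a known node, the query leaves $m_x$ unchanged and $\rho(x,u)=0$. Otherwise the labels on the path form a Markov chain, so slopes multiply. The slope $s$ of $X_x$ on $X_u$ thus lies in $[0,\lambda^r]$, and it equals $\lambda^r$ if no node is known.

The change in $m_x$ is $s(X_u-m_u)$, and $\mathbb E|X_u-m_u|=1-m_u^2$. A squared correlation is the product of the slopes in the two directions. These facts give all the claims. ∎

### A.3 Theorems 1 and 2

*Upper bounds.* For Random, Lemma 1(a) gives $N_r\le\delta d^r+O(n^{-3/20})$, and Lemma 4 applies.

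Now take any strategy with at most $\delta n$ queries. If $v$ is good and $\mathrm{dist}(u,v)\le R$, then $B_R(u)$ is a tree with at most $n^{1/10}$ nodes. For such $u$ and any $x\ge0$, use
$$\mathbf 1_{u\text{ queried}}\,Z_r(u)\le x\,\mathbf 1_{u\text{ queried}}+(Z_r(u)-x)_+.$$
The last term does not involve the strategy. Replacing its expectation by that on the Poisson tree costs $O(n^{1/10}n^{-1/4})$. The same argument applies to $\chi(u)$. Hence
$$N_r\le\mathcal T(Z_r)+O(n^{-3/20}),\qquad \sum_{r\le h}\lambda^rN_r\le\mathcal T(\chi)+O(n^{-3/20}).\tag{3}$$

If $d\lambda\ge1$, Lemma 5 gives $\mathcal T(Z_r)\lesssim\delta wd^r$. Lemma 4(b) then gives $\mathrm{Opt}(\delta)\lesssim F(\delta w)$.

If $d\lambda<1$, then $D\lambda<1$. Lemma 5 with $K=2/\lambda$ gives $\sum_r\lambda^r\mathcal T(Z_r)\lesssim\delta L\lambda^\ell=\delta w$, so $\mathrm{Opt}(\delta)\lesssim\delta w$. The terms with $r>h$ sum to $o(\delta w)$, and $q\gtrsim w$ by Lemma 6. The second part of (3) therefore also yields
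$$\mathrm{Opt}(\delta)\le(1+o(1))\delta q.\tag{4}$$

*Lower bounds.* By Lemmas 1(a) and 7(b), an estimate on the Poisson tree that uses only $B_{2R}$ and the labels of hubs can be run on $G$ after MEMC. The loss in gain is $O(n^{-1/5})=o(\delta)$. The same transfer holds for Random. So Lemma 8 settles the case $d\lambda\ge1$.

Let $d\lambda<1$. Clearly $\mathrm{Rand}(\delta)\ge\delta$. At most one hub lies within distance $h$ of the root. Copy its label if it exists, and toss a coin otherwise. The hubs are determined without the labels, so by mass transport and Lemma 7(a) the gain is
$$\mathbb E\sum_{u\text{ a hub},\ |u|\le h}\lambda^{|u|}=\mathbb E[\chi;\ o\text{ a hub}]\ge(1-o(1))\delta q.$$
This is $\gtrsim\delta w$ and matches (4). ∎

### A.4 Lemma 3

Condition on the seed, and ignore queries of known nodes. Each choice is a function of earlier answers. The posterior at every step is therefore the broadcast law conditioned on the known labels, and Lemma 2 applies. The increments of $M$ are martingale differences, which gives (a).

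(b) The function $\phi(y)=\sqrt{\theta^2+y}-\theta$ is increasing, concave and subadditive on $y\ge0$. Suppose the change so far is $M'$ and a query at $u$ adds $\Delta$. Conditionally on the past,
$$\mathbb E\,\phi\big((M'+\Delta)^2\big)\le\phi(M'^2+\lambda^{2|u|})\le\phi(M'^2)+\phi(\lambda^{2|u|}).$$
Sum over the steps. Then use $|M|\le\theta+\phi(M^2)$ and $\phi(y)\le\min(\sqrt y,y/\theta)$.

(c) For each node $x$, define
$$J_x=\mathbb E\sum_{\text{queries }u\in T_x}\rho(x,u)^2,\qquad Y_x=\sum_{u\in T_x}p_u\lambda^{4\,\mathrm{dist}(x,u)},$$
where each correlation is evaluated just before its query. Then $\mathbb EM^2\le J_o$.

Fix $x\ne o$. Let $\alpha$ be the current conditional mean of $X_x$ computed in $T_x$ alone. It changes only at queries in $T_x$. We claim that
$$\mathbb E\sum_{\text{queries }u\in T_x}\alpha^2\rho(x,u)^2\ge\frac\theta2J_x-C\theta^2-Y_x.\tag{5}$$

Consider a query at $u\in T_x$ that changes $\alpha$ to $\alpha'=\alpha+\Delta$, and write $\rho=\rho(x,u)$. If $x$ is already known, then $\Delta=\rho=0$. Otherwise $m_x=(\alpha+\eta)/(1+\alpha\eta)$, where $|\eta|\le\lambda$ and $\eta$ depends only on known labels outside $T_x$. Direct calculation gives
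$$m'_x-m_x=\frac{(1-\eta^2)\Delta}{(1+\alpha\eta)(1+\alpha'\eta)},\qquad 1-m_x^2=\frac{(1-\alpha^2)(1-\eta^2)}{(1+\alpha\eta)^2}.$$
Let $\mathbb E'$ denote expectation given the past. The increment $m'_x-m_x$ is centered, so $\mathbb E'[\Delta/(1+\alpha'\eta)]=0$. It follows that $\mathbb E'\Delta=\eta\,\mathbb E'[\Delta^2/(1+\alpha'\eta)]$. The variance of that increment is $(1-m_x^2)\rho^2$. Thus
$$\mathbb E'\Delta^2\asymp(1-\alpha^2)\rho^2,\qquad|\mathbb E'\Delta|\le C\rho^2.\tag{6}$$
Also $|\Delta|\le2\lambda^{\mathrm{dist}(x,u)}$, by Lemma 2 applied in $T_x$. Splitting $\alpha$ into a martingale and a drift, (6) gives
$$\mathbb E|\alpha_{\rm end}-\alpha_{\rm start}|\le C(\sqrt{J_x}+J_x).$$

Next we use a discrete Tanaka argument. The function $\psi(\alpha)=\sqrt{\theta+\alpha^2}$ is convex and 1-Lipschitz. The remainders
$$\psi(\alpha')-\psi(\alpha)-\psi'(\alpha)\Delta$$
are nonnegative. By the last two estimates, their expected sum is at most $C(\sqrt{J_x}+J_x)$.

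Suppose a step has $\alpha^2\le\theta$ and $\lambda^{2\,\mathrm{dist}(x,u)}\le\theta$. Then $|\alpha|,|\alpha'|\le3\sqrt\theta$, and on this interval $\psi''\ge c/\sqrt\theta$. By (6), the remainder has conditional mean at least $c\rho^2/\sqrt\theta$. For $\theta_0$ small, such steps therefore contribute to $J_x$ at most
$$C\sqrt\theta\,(\sqrt{J_x}+J_x)\le J_x/2+C'\theta.$$
Steps with $\lambda^{2\,\mathrm{dist}(x,u)}>\theta$ contribute at most $Y_x/\theta$. Every other step has $\alpha^2>\theta$. This proves (5).

Put $z=\lambda^2(1-(1-\lambda^2)\theta/2)$. By (2) and (5), every node $y$ satisfies
$$J_y\le p_y+\sum_{x\text{ a child of }y}(zJ_x+C\theta^2+Y_x).$$
Take $\theta_0$ small enough that $z\ge\lambda^3$. Iterating from the root gives $J_o\le C\sum_xz^{|x|}(p_x+\theta^2+Y_x)$. Finally,
$$\sum_xz^{|x|}Y_x=\sum_up_u\sum_{j\le|u|}z^{|u|-j}\lambda^{4j}\le\frac1{1-\lambda}\sum_up_uz^{|u|}.\qquad∎$$

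### A.5 Lemma 4

Fix $v$. The hypotheses of Lemma 1(b) hold with probability $1-O(n^{-1/4})$. On that event, condition on $G$, the seed and all labels outside $I$. Replace the conditional law of $X_I$ by the conditioned broadcast law.

This changes the gain at $v$, and each query probability, by $O(n^{-3/10})$. Over the whole ball, the changes in the query probabilities sum to $O(n^{-1/5})$. Queries outside $I$ now have predetermined answers, so the strategy is an adaptive strategy on the tree $B_R(v)$. Its gain at $v$ is at most $|m^\partial|+\mathbb E|M|$, where $m^\partial$ is the mean of the root given the labels at depth $R$.

Up to $O(n^{-1/4})$, we may bound $\mathbb E|m^\partial|$ on the Poisson tree. There we apply Lemma 3 to the strategy that queries all of level $R$.

*The case SNR $<1$.* Lemma 3(a) gives $\mathbb E(m^\partial)^2\le(d\lambda^2)^R=O(n^{-c})$. Apply Lemma 3(b) and average over the conditioning and over $v$. For small $\varepsilon_0$ and every $\theta>0$,
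$$\text{gain}\le\theta+\sum_{r\le R}N_r\min(\lambda^r,\lambda^{2r}/\theta)+O(\delta^2).$$
Letting $\theta\to0$ proves (a). For (b), take $s=\lfloor\log_d(1/\mu)\rfloor$ and $\theta=\lambda^s$. The bound is then at most a constant times
$$\lambda^s+\mu\sum_{r\le s}(d\lambda)^r+\mu\lambda^{-s}\sum_{r>s}(d\lambda^2)^r+\delta^2\lesssim F(\mu).$$

*The case SNR $=1$.* Take $\theta=\sqrt\mu$, so that $\theta^2R\gtrsim1$. Lemma 3(c) gives
$$\mathbb E(m^\partial)^2\lesssim(1-c\theta)^R+\theta^2\sum_r(1-c\theta)^r\lesssim\frac1{\theta R}+\theta\lesssim\theta.$$
It also bounds the average of $\mathbb EM^2$ by a constant times
$$\sum_{r\le R}d^{-r}(1-c\theta)^r(N_r+\theta^2d^r)+n^{-1/10}\lesssim\theta.$$
The gain is therefore $\lesssim\sqrt\theta=\mu^{1/4}$. ∎

### A.6 Lemma 5

For any fixed $A>0$, let $f_A(y)=A(e^y-1)$, with inverse $g_A(y)=\log(1+y/A)$. Superscripts on these functions denote iteration. We first show that
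$$g_A^{\ell}(L)\asymp1.\tag{7}$$
For a large constant $y_0$ and all $y\ge y_0$, we have $2e^{y/2}\le f_A(y)\le e^{2y}/2$. By induction,
$$2\exp^j(y_0/2)\le f_A^j(y_0)\le\tfrac12\exp^j(2y_0).$$
By the definition of $\ell$, this gives $f_A^{\ell-C}(y_0)\le L\le f_A^{\ell}(y_0)$ for a constant integer $C$. Applying $g_A^\ell$ proves (7).

Let $\tau_r=g_D^r(L)$. Since $\log\mathbb Ee^{yZ_r}=f_d^r(y)\le f_D^r(y)$ for $y\ge0$, we have $\mathbb Ee^{\tau_rZ_r}\le e^L$. Taking $x=2L/\tau_r$ gives $\mathbb E(Z_r-x)_+\le\delta/\tau_r$. Hence $\mathcal T(Z_r)\le3\delta L/\tau_r$.

It remains to bound $\tau_r$ from below, starting from $\tau_\ell\asymp1$. For $r\le\ell$, the inequality $f_D(y)\ge Dy$ gives $\tau_r\gtrsim D^{\ell-r}$. Since $f_D(y)/y\to\infty$, it also follows that $\tau_r\ge c_KK^{\ell-r}$. For $r\ge\ell$, use
$$\frac{\tau_r}{D(1+\tau_r)}\le\tau_{r+1}\le\frac{\tau_r}D.$$
The upper inequality shows that $\sum_{r\ge\ell}\tau_r$ is bounded. The lower one then gives $\tau_r\gtrsim D^{\ell-r}$. ∎

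### A.7 Lemma 6

Let $\Lambda_j=\Lambda_j(t)=\log\mathbb E\exp\big(t\sum_{r=j}^h\lambda^rZ_{r-j}\big)$. Then $\Lambda_0=\sqrt L$ and
$$\Lambda_j=t\lambda^j+d(e^{\Lambda_{j+1}}-1)\qquad(j<h).\tag{8}$$
Thus $\Lambda_{j+1}\le g_d(\Lambda_j)$, and $\Lambda_\ell\le C$ by (7). Jensen's inequality gives $\Lambda_\ell\ge t\sum_{r=\ell}^h\lambda^rd^{r-\ell}$, which proves the bound on $q$. For $x=(L+\sqrt L)/t$ we have $\mathbb E(\chi-x)_+\le\delta/t$, which proves the bound on $\mathcal T(\chi)$.

For the last claim, (8) first gives $\Lambda_j\le C\log L$ for $j\ge1$, and $t\lambda^2\le\Lambda_2\le C\log\log L$. Substituting back,
$$\Lambda_1\sim\tfrac12\log L,\qquad de^{\Lambda_2}\sim\tfrac12\log L.$$

Write $\chi=1+\sum_iY_i$, with one independent term for each child of the root. Tilt the law of each child's subtree by $e^{tY_i-\Lambda_1}$. Under the tilt, a node of depth $1\le j<h$ has a Poisson number of children with mean $de^{\Lambda_{j+1}}\le\Lambda_j+d\le C\log L$. By Minkowski's inequality, the tilted second moment of $tY_i$ is at most $(C\log L)^{2h+2}=L^{o(1)}$. By (8) and the convexity of $\Lambda_2$ in $t$, its tilted mean is
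$$\nu=t\Lambda_1'(t)\ge de^{\Lambda_2}\,t\Lambda_2'(t)\ge de^{\Lambda_2}\Lambda_2\gtrsim\log L\,\log\log L.$$

Let $k=\lfloor(1-\varepsilon/2)L/\nu\rfloor$. Then $k\log k=o(L)$, so the root has exactly $k$ children with probability $e^{-o(L)}$. Under the tilt, $t\sum_{i\le k}Y_i$ has mean $(1-\varepsilon/2-o(1))L$ and variance at most $L^{1+o(1)}$. By Chebyshev's inequality, it lies in $[(1-\varepsilon)L,(1-\varepsilon/4)L]$ with probability at least $1/2$. Undoing the tilt gives
$$\mathbb P\big(t\chi\ge(1-\varepsilon)L\big)\ge e^{-(1-\varepsilon/4)L-o(L)}\ge\delta.\qquad∎$$

### A.8 Lemma 7

(a) Apply the Palm formula to a node $u$ at distance $1\le j\le6h$. Let $\chi_0,\dots,\chi_j$ be the scores of the path nodes within their own attached trees. They are independent copies of $\chi$, and
$$\chi(o)+\chi(u)\le\sum_{i=0}^j(\lambda^i+\lambda^{j-i})\chi_i\le(1+\lambda)\sum_{i=0}^j\chi_i.$$
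If both ends are top, the left side is at least $(2-o(1))q$. The exponential Markov inequality gives
$$\mathbb P(o\text{ crowded})\le\sum_{j=1}^{6h}d^j\exp\Big((j+1)\sqrt L-\frac{(2-o(1))L}{1+\lambda}\Big)=\delta^{2/(1+\lambda)-o(1)}.$$
Here $2/(1+\lambda)>1$, and every fixed moment of $|B_{7h}|$ is $\delta^{-o(1)}$. Hölder's inequality finishes the proof.

(b) By Lemma 1(a), the fraction of top nodes in $G$ has mean $\delta(1-1/L)+O(n^{-1/4})$ and variance $O(n^{-1/4})$. It exceeds $\delta$ with probability $O(n^{-1/4}L^2/\delta^2)=O(n^{-1/5})$.

Suppose that all queries so far were top nodes, and that some hub $u$ is unqueried. Then $B_h(u)$ contains no known label, so $\mathrm{EMC}(u)=\chi(u)$. The next query $u'$ satisfies, lexicographically,
$$(\chi(u'),U_{u'})\ge(\mathrm{EMC}(u'),U_{u'})\ge(\chi(u),U_u).$$
So $u'$ is top. Thus MEMC queries only top nodes until every hub has been queried. Its budget suffices whenever there are at most $\delta n$ top nodes.

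(c) The upper bound follows from Lemma 5. For the lower bound, let $e_r=d^{-r}\mathbb E[Z_r;\ o\text{ top}]$. Given $Z_0,\dots,Z_{r+1}$, the probability that $o$ is top is nondecreasing in $Z_{r+1}$. Chebyshev's association inequality, applied conditionally on $Z_0,\dots,Z_r$, gives $e_{r+1}\ge e_r$. Since $d\lambda\ge1$ and $h=2\ell$,
$$(1-o(1))\delta q\le\mathbb E[\chi;\ o\text{ top}]=\sum_{r\le h}(d\lambda)^re_r\le2e_{3h}\sum_{r=\ell}^h(d\lambda)^r.$$
Lemma 6 now gives $e_{3h}\gtrsim\delta w$. A top node that is not a hub is crowded. By (a), discarding this case costs at most $\delta^{1+c}$. ∎

### A.9 Lemma 8

We treat both cases together. For hubs, let $S$ be the set of hubs, let $r_0=3h$, and let $\mu\asymp\delta w$ be the quantity in Lemma 7(c). For Random, let $S$ be the revealed set, $r_0=0$ and $\mu=\delta$. Given the tree, $S$ is independent of the labels.

Let $S_r$ count the nodes of $S$ at depth $r$. By mass transport, $\mathbb ES_{r_0}=\mu d^{r_0}$. Two distinct hubs at depth $3h$ are both crowded, so mass transport and Lemma 7(a) give
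$$\mathbb E[S_{r_0}(S_{r_0}-1)]\le\mathbb E[Z_{3h}|B_{6h}|;\ o\text{ crowded}]\le\delta^{1+c}.$$
For Random the left side is zero.

Membership in $S$ is determined within distance $r_0$. For $r\ge r_0$, the variable $S_r$ is therefore a sum of $Z_{r-r_0}$ independent copies of $S_{r_0}$. Consequently
$$\mathbb ES_r=\mu d^r,\qquad\mathbb ES_r^2\lesssim(\mu d^r)^2+\mu d^r.\tag{9}$$

*The case SNR $<1$.* Let $s=\lfloor\log_d(1/\mu)\rfloor$. Copy the label of a nearest node of $S$ if one lies within distance $s$, breaking ties at random. Otherwise toss a coin. By (9) and the Cauchy–Schwarz inequality, $\mathbb P(S_r\ge1)\gtrsim\mu d^r$ for $r_0\le r\le s$. With $j=\mathrm{dist}(o,S)$, the gain is
$$\mathbb E[\lambda^j;\ j\le s]\ge(1-\lambda)\sum_{r\le s}\lambda^r\,\mathbb P(S_r\ge1)\gtrsim\mu\sum_{r=r_0}^s(d\lambda)^r\asymp F(\mu),$$
since $r_0=o(s)$.

*The case SNR $=1$.* Let $\theta=\sqrt\mu$, $s=\lceil1/\theta\rceil$ and $S^*=\{u\in S:r_0\le|u|\le s\}$. Let $m$ be the conditional mean of $X_o$ given the tree, $S^*$ and the labels on $S^*$. The estimate $\mathrm{sign}(m)$ has gain $\mathbb E|m|$. Define
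$$V=\sum_{u\in S^*}d^{-|u|},\qquad H=\sum_{u\in S^*}\lambda^{|u|}X_u.$$
By (9) and Minkowski's inequality,
$$\mathbb E[mH]=\mathbb E[X_oH]=\mathbb EV\asymp\theta,\qquad(\mathbb EV^2)^{1/2}\lesssim\mu s+\sqrt\mu\lesssim\theta.$$

We claim that $\mathbb EH^2\lesssim\theta$. Given the tree, $\mathbb E[X_uX_{u'}]=\lambda^{\mathrm{dist}(u,u')}$. Group the pairs by their last common ancestor $x$ and use $\lambda^2=1/d$ to obtain
$$\mathbb EH^2\le\mathbb E\sum_{|x|\le s}d^{-|x|}\Big(\sum_{u\in S^*\cap T_x}d^{-\mathrm{dist}(x,u)}\Big)^2.$$
Split the inner sum into a far part, with $\mathrm{dist}(x,u)\ge r_0$, and a near part. It suffices to bound the contributions of their two squares.

The far part is at most a copy of $V$ built on $T_x$. It contributes at most $(s+1)\mathbb EV^2\lesssim\theta$.

The near part is present only for hubs. The diagonal terms of its square contribute at most $\mathbb EV\sum_{j\ge0}d^{-j}\lesssim\theta$. An off-diagonal term $(x,u,u')$ has weight at most $d^{-|u|}$ and requires $u$ to be crowded. For each $u$ there are at most $r_0|B_{6h}(u)|$ such terms. By mass transport, they contribute at most
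$$r_0\sum_{r\le s}d^{-r}\,\mathbb E[Z_r|B_{6h}|;\ o\text{ crowded}]\le r_0(s+1)\delta^{1+c}\lesssim\theta.$$
Here we used Lemma 7(a), the fact that crowding is determined by the marked ball $B_{7h}$, and the bound $\mathbb E[Z_r\mid B_{7h}]\le d^r|B_{7h}|$. This proves the claim.

It follows that $\mathbb Em^2\ge(\mathbb E[mH])^2/\mathbb EH^2\gtrsim\theta$. Given the tree and $S^*$, Lemma 2 writes $m$ as a sum of martingale increments bounded by $2\lambda^{|u|}$, for $u\in S^*$. Azuma's inequality gives $\mathbb Em^4\lesssim\mathbb EV^2\lesssim\theta^2$. By Hölder's inequality,
$$\mathbb E|m|\ge\frac{(\mathbb Em^2)^{3/2}}{(\mathbb Em^4)^{1/2}}\gtrsim\sqrt\theta=\mu^{1/4}.$$

In both cases the estimate uses radius $s+r_0$, which is at most $2R$ in our range of $\delta$. ∎

### A.10 Theorem 3

On the Poisson tree the rule selects the root with probability at most $\delta+O(n^{-1/4})\le2\delta$. Also $\mathbb E[Z_j\mid B_r]=d^{j-r}Z_r$ for $j\ge r$. Arguing as for (3), and up to additive errors $O(n^{-3/20})$,
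$$N_j\le2\mathcal T(Z_j)\quad(j\le r),\qquad N_j\le2d^{j-r}\mathcal T(Z_r)\quad(r<j\le R).$$
Apply Lemma 5 with $K=2\max(d,1/\lambda)$, and put $\mu=2^{r-\ell}\delta w\in[\delta,\sqrt\delta]$. Up to the same errors, we obtain $N_j\lesssim\mu d^j$ if $d\lambda\ge1$, and $\sum_j\lambda^jN_j\lesssim\mu$ if $d\lambda<1$. Lemma 4 completes the proof. ∎
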